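# Idealness Is Not Enough: Branch-and-Cut Lower Bounds for Every Encoding of the Four-Term Disjunction in Rectangle Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard mixed-binary models of rectangle packing choose one of four relative positions for each pair of objects and record the choice by a code. We show that no choice of codes, and no tightening on small groups of objects, lets branch-and-cut recover the area bound efficiently.

Consider any strip-packing instance in which each object, with its clearances, fits in a unit square. Let $A$ be the total area including clearances, $W$ the strip width and $H$ a target height, with $k=\min\{W,H\}$ sufficiently large. The solver may use all valid inequalities on up to $k^{1/5}$ objects and may branch and cut on arbitrary two-term linear disjunctions. It may not add variables or argue by symmetry. If $A\le k^{1/25}WH$, then every proof that the height exceeds $H$ has size (leaves times variables) at least $2^{k^{1/25}}$. With sequence-pair inequalities added, the same bound holds if $A\le(1+k^{-1/3})WH$. For the two-bit Gray code with sequence-pair inequalities, the size is at least $2^{k^{1/30}}$ whatever the area.

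**Keywords:** Integer Programming, Rectangle Packing, Ideal Formulation, Branch-and-Cut, Proof Complexity.

## 1 Introduction

A hard problem rarely has a compact ideal formulation. Modelers therefore look for formulations that are ideal on small pieces and rely on branch-and-cut for the rest. In rectangle packing the natural piece is a pair of objects, one of which must lie to the left of or below the other.

Fravel and Hildebrand [12] developed a computational framework for certifying that such formulations are *pairwise-ideal*. They then tested how much this property is worth when many objects are packed. Gurobi's cuts tended to slow convergence, and every run they report on 25 objects ended with a gap above 35%. One might hope that a better encoding, idealness on larger groups, or better cuts and branching would remove the difficulty. We prove an asymptotic obstruction that survives all three improvements at once.

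### 1.1 Literature

Huchette, Dey, and Vielma [17] organized the pairwise formulations as embeddings of a disjunction, and in [18] they obtained dual bounds from small groups of boxes. The sequence-pair inequalities are due to Meller, Chen, and Sherali [21].

Pudlák [22] proved lower bounds for cutting planes by monotone interpolation, and Dash [7] extended them to split cuts. Hrubeš and Pudlák [16] treated the weak bit pigeonhole principle. Branching on general disjunctions is studied in [5, 9, 10]. Our work is closest to that of Gläser and Pfetsch [14], who obtained bounds of the form $2^{n^{\Omega(1)}}$, with unrestricted coefficients, for clique-coloring programs and random formulas. We know of no such bound in the literature for the formulations considered here.

Interpolation requires the variables to be divided between two sides. The obvious division, by axis, fails for the standard unary model, because the term selected for a pair depends on both axes. Our main constructions avoid this obstacle.

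### 1.2 Disjunctive Model for Strip Packing

We follow the notation of [12]. Let $[\![N]\!]=\{1,\dots,N\}$. Logarithms are to base 2.

Object $i\in[\![N]\!]$ has size $w_{is}>0$, clearances $\sigma_{is}^\pm\ge0$ and center $c_{is}$ in direction $s\in\{x,y\}$. Its *footprint* is the box with sides
$$[\,c_{is}-\tfrac12w_{is}-\sigma^-_{is},\ c_{is}+\tfrac12w_{is}+\sigma^+_{is}\,].$$
Footprints must lie in the region $[0,W]\times[0,W_y]$. We say that $i$ *precedes* $j$ along $s$, written $i\to_s j$, if
$$c_{is}+\tfrac12w_{is}+\max\{\sigma^+_{is},\sigma^-_{js}\}+\tfrac12w_{js}\le c_{js}.$$
This holds whenever the footprint of $i$ ends no later than that of $j$ begins along $s$.

**The Strip-Packing Problem (SPP).** Minimize a height $h$ that bounds the tops of all footprints, subject to
$$(i\to_x j)\ \vee\ (i\to_y j)\ \vee\ (j\to_x i)\ \vee\ (j\to_y i)\qquad\forall\, i<j. \tag{1}$$

Throughout, **every footprint has sides at most 1**, and $A$ is the total area of the footprints. Without clearances, the optimum satisfies the *area bound* $\mathrm{OPT}\ge A/W$. In general, halving all clearances in a feasible layout gives boxes with disjoint interiors, so
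$$\mathrm{OPT}\ge A/(4W). \tag{2}$$

### 1.3 Contributions

Our bounds hold for *every* instance that meets the stated size and area conditions. In the model of Section 2, and for large $k=\min\{W,H\}$, we show the following.

- For every encoding of (1), a certificate of size below $2^{k^{1/25}}$ can only rule out heights $H<4\,\mathrm{OPT}/k^{1/25}$. This remains true if the formulation is ideal on every group of up to $k^{1/5}$ objects.
- For every encoding with sequence-pair inequalities, such a certificate cannot reach $A/W$.
- For the Gray code with sequence-pair inequalities, which was fastest in the final comparison of [12], a certificate of size $s$ requires $k\le(\log s)^{30}$.

The two lemmas behind our framework adapt known methods, credited where they are stated. The main new ingredients are the layouts of Sections 4.1 and 4.2. They overfill the strip while letting one side alone select the term for each pair.

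### 1.4 Outline

Section 2 defines the formulations and certificates and states the theorems. Section 3 develops the framework, and Section 4 applies it. Section 5 concludes. The appendices prove the two technical lemmas.

## 2 MBLP Embeddings and Their Certificates

### 2.1 Embeddings

An *embedding* of (1) gives each pair a vector of auxiliary variables and assigns a code to each of the four terms. Coordinates in which all four codes are integral may be declared integer. The four-term mixed-binary linear programs (MBLPs) of [12] use these codes:

| Term ($i<j$) | Standard Unary (SU) | Binary Linear (SB-L) | Binary Multilinear (SB-M) |
|---|---|---|---|
| $i\to_x j$ | $(1,0,0,0)$ | $(0,0)$ | $(0,0,0)$ |
| $i\to_y j$ | $(0,1,0,0)$ | $(1,0)$ | $(1,0,0)$ |
| $j\to_x i$ | $(0,0,1,0)$ | $(1,1)$ | $(1,1,1)$ |
| $j\to_y i$ | $(0,0,0,1)$ | $(0,1)$ | $(0,1,0)$ |

The Refined Unary formulation embeds an eight-term disjunction and is not treated here.

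A *marked layout* of a set of objects consists of a value of $h$, centers that keep the footprints in the region, and one term (the *mark*) for each pair, represented by its code. It is *feasible* if all marked precedences hold and $h$ bounds the tops of the footprints. It is *transitive* if the $x$-marks and the $y$-marks each form a transitive relation.

Let $Z\subseteq\mathbb R^n$ be the set of all marked layouts of the $N$ objects, feasible or not. Here $n$ is the number of variables, which is $O(N^2)$ for the formulations in the table.

**Local Relaxation (LR$_t$).** Any finite system of linear inequalities, each of which involves only $h$ and the variables of some set of at most $t$ objects, and holds for every feasible marked layout of that set.

The continuous relaxations of SU, SB-L and SB-M are of type LR$_2$. Imposing the convex hull of every $t$-object subproblem gives a system of type LR$_t$.

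**Local Relaxation with Sequence Pairs (LS$_t$).** The same, except that each inequality need only hold for the *transitive* feasible marked layouts of its set.

Both families of sequence-pair inequalities in [12] are allowed in LS$_3$. The unary family expresses transitivity directly. The binary family forbids directed triangles in two tournaments, formed by the $x$-marks together with either the $y$-marks or their reverses. Such a triangle has two consecutive arcs of the same kind, so transitivity excludes it.

### 2.2 Branch-and-Cut Certificates

**Certificate for Height $H$ (BC).** A binary tree in which the two edges leaving each internal node carry halfspaces whose union contains $Z$. The halfspaces may be open or closed and may have arbitrary real coefficients on all variables. At each leaf, the relaxation, the inequality $h\le H$ and the halfspaces on the path have no common real solution. The *size* of the certificate is $n$ times its number of leaves.

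This model includes branching on variables and on general splits. It also includes cuts.

- To add a split cut, branch on whether it holds, and close the second branch with the split that justifies it. Each Gomory, mixed-integer rounding or lift-and-project cut thus costs two leaves.
- A cut that follows from one aggregated row, the bounds and integrality costs one leaf: branch on "the cut holds or the row is violated." Lifted cover inequalities are an example.

The model does not include new variables or pruning by symmetry or dominance.

### 2.3 Lower Bounds

In all three theorems, $H\le W_y$, the number $k=\min\{W,H\}$ is at least an absolute constant $k_0$, and $t\le k^{1/5}$.

**Theorem 1.** *If $A\le k^{1/25}WH$, then for every embedding and every relaxation of type LR$_t$, every certificate for height $H$ has size at least $2^{k^{1/25}}$.*

By (2), a smaller certificate forces $H<4\,\mathrm{OPT}/k^{1/25}$. For example, let $N$ be a large perfect square, and pack $N$ unit squares in a strip of width $\sqrt N$. The optimum is $\sqrt N$, yet ruling out height $\sqrt N/N^{1/52}$ takes size $2^{N^{1/52}}$. We prove Theorem 1 in Section 4.1.

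**Theorem 2.** *If $A\le(1+k^{-1/3})WH$, then for every embedding and every relaxation of type LS$_t$, every certificate for height $H$ has size at least $2^{k^{1/25}}$.*

We prove Theorem 2 in Section 4.2. For the Gray code no area condition is needed, as we show in Section 4.3.

**Theorem 3.** *For the embedding SB-L and every relaxation of type LS$_t$, every certificate for height $H$ has size at least $2^{k^{1/30}}$.*

## 3 The Shuffle: A Framework for Lower Bounds

We test a certificate on layouts produced by two independent choices. One distributes groups of objects among the columns of the strip. The other arranges each group without knowing which groups will share its column.

### 3.1 Local Systems and Test Families

A *local system* with parameters $q$ and $r\ge2$ has a finite set $U$ of *sites*. Each site $u$ has a nonempty set $\Lambda_u$ of at most $q$ labels. Each $S\subseteq U$ with $|S|\le2r$ has a nonempty set of *admissible* labelings, subject to two rules:

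- **(L1)** Every labeling of a single site is admissible.
- **(L2)** If $S\subseteq S'$ and $|S'|\le 2r$, the admissible labelings of $S$ are exactly the restrictions of the admissible labelings of $S'$.

This is local consistency in the sense of [4].

Fix an integer $M$ and call the elements of $V=U\times[\![M]\!]$ *blocks*. A *shuffle* is a map $\alpha:V\to[\![M]\!]$ that is bijective on each $\{u\}\times[\![M]\!]$. We call $\alpha(b)$ the *column* of $b$, so each column contains one block of each site. A *labeling* $\beta$ gives each block of site $u$ a label in $\Lambda_u$. Let $\mathcal A$ be the set of shuffles and $\mathcal B$ the set of labelings.

For $J\subseteq V$ with $|J|\le2r$, the pair $(\alpha,\beta)$ is *sound on $J$* if, in every column, the blocks of $J$ carry an admissible labeling of their sites. Soundness passes to subsets.

**Test Family (TF).** An assignment of the objects to blocks, together with marked layouts $z(\alpha,\beta)\in Z$ that have $h=H$ and all footprints in $[0,W]\times[0,H]$, such that:

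- **(T1)** $z(\alpha,\beta)=z'(\alpha)+z''(\beta)$ for some maps $z'$ and $z''$.
- **(T2)** The marked precedence between two objects holds whenever $(\alpha,\beta)$ is sound on the set of their one or two blocks.

Suppose that the centers have the form (T1), and that the mark of each pair depends on $\alpha$ alone or on $\beta$ alone. Then (T1) holds *for every embedding*.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that a test family exists and that some $\kappa$ satisfies*
$$\kappa\ge\max\{t,\ C_0\,qr\log^2|V|\},\qquad M\ge256\,\kappa^2r. \tag{3}$$
*Then every certificate for height $H$ from a relaxation of type LR$_t$ has size at least $2^{r/(3\log|V|)}$. If all layouts in the family are transitive, the same holds for type LS$_t$.*

### 3.2 Triangle Derivations

Following [13], a *triangle* is a set $\{(\alpha,\beta):f(\alpha)>g(\beta)\}$, where $f$ and $g$ are real functions. By (T1) and finiteness, the pairs for which $z(\alpha,\beta)$ violates a given weak or strict linear inequality form a triangle. We call it the *violation set* of the inequality.

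A *derivation* from a collection of triangles, called *hypotheses*, is a sequence of triangles ending in $\mathcal A\times\mathcal B$. Each line is a hypothesis or is contained in the union of at most two earlier lines.

**Lemma 1.** *Given a test family with $|V|\ge4$, a certificate of size $s$ yields a derivation with at most $s^{3\log|V|}$ lines. Its hypotheses are violation sets of $h\le H$ and of inequalities of the relaxation.*

This is a mixed-integer version of the argument of Gläser and Pfetsch [14], who use binary search on the smaller subtree. Appendix A gives a proof.

Call a triangle *local* if there is a set of at most $\kappa$ blocks such that every pair in the triangle is unsound on some two of these blocks.

**Lemma 2.** *Under (3), every derivation from local triangles has at least $2^r$ lines.*

Appendix B gives a proof. It adapts bottleneck counting [15] and the sunflower arguments used for lifting [8, 19] and for perfect matching [6].

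*Proof of Proposition 1.* Suppose that $z(\alpha,\beta)$ violates an inequality of the relaxation. Then its restriction to the at most $t$ objects of that inequality is not feasible, so a marked precedence among them fails. By (T2), the pair $(\alpha,\beta)$ is unsound on two of their blocks. The inequality $h\le H$ is never violated. Hence all hypotheses in Lemma 1 are local, and Lemma 2 gives $s^{3\log|V|}\ge2^r$. ∎

## 4 Proofs of the Lower Bounds

We use the classical shelf algorithm to handle arbitrary objects.

**Lemma 3.**

*(i) If $a,b>1$, footprints of total area at most $(a-1)(b-1)$ fit on horizontal shelves in an $a\times b$ box.*

*(ii) If nonnegative capacities $\gamma_1,\gamma_2,\dots$ satisfy $\sum_j(\gamma_j-1)\ge A$, the objects can be divided into groups whose footprint areas are at most $\gamma_1,\gamma_2,\dots$.*

*Proof.* (i) Fill shelves from left to right in order of decreasing height. Every shelf but the last is filled to width more than $a-1$, by footprints at least as tall as the next shelf. The shelves after the first therefore have total height at most $b-1$. The first has height at most 1.

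(ii) Assign objects greedily. If one is left over, every group $j$ has area more than $\gamma_j-1$, and these areas sum to more than $A$. ∎

In the rest of this section, numerical inequalities are asserted for sufficiently large $k$.

### 4.1 Every Embedding Leaves a Polynomial Gap (Proof of Theorem 1)

Let $r=\lfloor k^{1/24}\rfloor$ and $m=r^7$. We build $m$ horizontal *lanes* and let each of $m$ sites claim $r$ of them. A site can withdraw from a few of its lanes, either downward or upward. Having both directions available allows all claimants of a lane to keep a fixed vertical order.

Let $U=[\![m]\!]$. For sets of lanes $E_u\subseteq[\![m]\!]$, write
$$E(S)=\bigcup_{u\in S}E_u,\qquad \operatorname{exc}(S)=r|S|-|E(S)|.$$

**Lemma 4.** *There are $r$-element sets $E_u$ such that $\operatorname{exc}(S)\le2|S|$ whenever $|S|\le4r$.*

*Proof.* Divide the lanes into $r$ groups of size $r^6$. Each site chooses one lane from each group, uniformly and independently. Expose the $rs$ choices made by $s\le4r$ given sites. Each repeats an earlier choice with conditional probability at most $s/r^6$. The probability that some set of $s$ sites has at least $2s$ repetitions is thus at most
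$$m^s\binom{rs}{2s}\Big(\frac{s}{r^6}\Big)^{2s}\le r^{7s}\Big(\frac{2e}{r^4}\Big)^{2s}\le\Big(\frac{30}{r}\Big)^s.$$
These bounds sum to less than 1. ∎

**The local system.** A label of $u$ is a map $\lambda_u:E_u\to\{-1,0,1\}$ with at most eight nonzero values, so we may take $q=(2r+1)^8$. A labeling is *proper* if, for all labeled sites $u<u'$ and every common lane $e$,
$$\lambda_u(e)\le\lambda_{u'}(e),\quad\text{and these values are not both }0. \tag{4}$$

A proper labeling of $S$ extends to any further site $u$ with $|E_u\cap E(S)|\le8$. On a shared lane $e$, set $\lambda_u(e)=-1$ if some labeled $u'>u$ has $\lambda_{u'}(e)\le0$, and set $\lambda_u(e)=1$ otherwise. In the first case, (4) shows that all labeled claimants smaller than $u$ have value $-1$. In the second, all labeled claimants larger than $u$ have value $1$. Either way (4) is preserved. Set $\lambda_u=0$ on the other lanes.

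We now use a closure operation of a kind standard for expanders [2]. Call $S$ *closed* if $|E_u\cap E(S)|\le4$ for every $u\notin S$. Intersections of closed sets are closed. The smallest closed superset $\operatorname{cl}(S)$ is obtained by repeatedly adding a site that shares at least five lanes with the current set.

If $1\le|S|\le2r$, then $|\operatorname{cl}(S)|<2|S|$. Otherwise $|S|$ additions would give a set of size $2|S|$ and excess at least $5|S|$, contrary to Lemma 4. In particular, singletons are closed.

Call a labeling of $S$ admissible if it extends to a proper labeling of $\operatorname{cl}(S)$. This gives (L1) and closure under restriction.

For the extension part of (L2), let $S\subseteq S'$ and $Q=\operatorname{cl}(S')\setminus\operatorname{cl}(S)$, so $|Q|\le4r$. In any nonempty $Q'\subseteq Q$, the lanes with at least two claimants in $Q'$ account for at most $2\operatorname{exc}(Q')\le4|Q'|$ claims. Some site therefore shares at most four lanes with the rest of $Q'$. Removing such sites one at a time and reversing the order, we list $Q$ so that each site shares at most four lanes with its predecessors. Each also shares at most four with $\operatorname{cl}(S)$. Hence any proper labeling of $\operatorname{cl}(S)$ extends site by site to $\operatorname{cl}(S')$.

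**The layouts.** Divide $[0,W]\times[0,H]$ into $M=r^{22}$ equal columns and $17m$ equal rows.

- The lowest $8m$ rows are private, eight per site, with the sites in increasing order from the bottom.
- The middle $m$ rows are the lanes.
- The highest $8m$ rows are private, again eight per site in increasing order.

For each block $b$ of site $u$ and each $e\in E_u$, create a *crate* $(b,e)$ the size of one cell. Its sides $\xi=W/M$ and $\zeta=H/(17m)$ are at least 4. There are $Mmr$ crates, and
$$Mmr\,\big((\xi-1)(\zeta-1)-1\big)\ \ge\ \tfrac12Mmr\,\xi\zeta\ =\ \tfrac{r}{34}WH\ \ge\ A.$$
By Lemma 3, we can pack all footprints into the crates once and for all.

In $z(\alpha,\beta)$, crate $(b,e)$ lies in column $\alpha(b)$. Its row is determined by the value of the label $\beta(b)$ at $e$. Value $0$ puts it in lane $e$, value $-1$ in a low private row of its site, and value $1$ in a high one. A fixed rule gives distinct private rows to the at most eight withdrawn crates of a block. The centers then have the form (T1).

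**The marks.** Two objects in the same crate receive a constant true mark. For distinct crates $(b,e)$ and $(b',e')$ of sites $u\le u'$, there are three cases.

1. *$u=u'$ and $b\ne b'$.* The columns always differ. Mark the true $x$-precedence, which depends only on $\alpha$.
2. *$b=b'$, or else $u\ne u'$ and $e\ne e'$.* The rows always differ. Mark the true $y$-precedence, which depends only on $\beta$.
3. *$u<u'$ and $e=e'$.* If the columns differ, mark the true $x$-precedence. Otherwise mark the objects of $(b,e)$ as lying below those of $(b',e')$. This depends only on $\alpha$.

Only the vertical mark in case 3 can fail. If $(\alpha,\beta)$ is sound on $\{b,b'\}$, then (4) holds, and the order of the rows puts $(b,e)$ below $(b',e')$. We thus have a test family for every embedding.

Finally, $|V|=r^{29}$, and (3) holds with $\kappa=r^{10}$. Proposition 1 gives size at least $2^{r/(87\log r)}\ge2^{k^{1/25}}$. ∎

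### 4.2 Sequence Pairs Do Not Recover the Area Bound (Proof of Theorem 2)

The marks above are not transitive, so we need a different family. We use a grid of nearly square rooms whose walls move according to a matching. Laying out a pigeonhole principle in the plane is an idea familiar from the mutilated chessboard problem [1].

**The local system.** Let $r=\lfloor k^{1/24}\rfloor$, $m=4r$ and $U=[\![m]\!]\times[\![m+1]\!]$. In this subsection, $(i,j)$ denotes a site.

Consider partial matchings between first and second indices. Write $\nu(i)$ for the partner of a first index $i$, and $\mu(j)$ for the partner of a second index $j$. A matching that covers $i$ and $j$ gives site $(i,j)$ the label
$$\big(\operatorname{sign}(\mu(j)-i),\ \operatorname{sign}(\nu(i)-j)\big).$$
A labeling of $S$ is admissible if it arises from one matching that covers all indices occurring in $S$. The label set of a site consists of its admissible labels. So (L1) holds, and we may take $q=9$.

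Restrictions of admissible labelings are admissible. To extend from $S$ to $S'$, discard the edges that meet no index of $S$, and match the uncovered indices of $S'$ one at a time. Before each step there are at most $2|S'|-1<m$ edges, so a free partner exists. This proves (L2).

**The rooms.** Let $L=m^5$ and work in the reference box $[0,mL]\times[0,(m+1)L]$. With square brackets denoting indicators, put
$$X(i,j)=iL+j+[\mu(j)>i]\quad(0<i<m),$$
$$Y(i,j)=jL-i+[\nu(i)\le j]\quad(0<j<m+1).$$
On the boundary, put $X(0,j)=Y(i,0)=0$, $X(m,j)=mL$ and $Y(i,m+1)=(m+1)L$. The *room* of $(i,j)$ is
$$[X(i-1,j),X(i,j)]\times[Y(i,j-1),Y(i,j)].$$
It is determined by the label of $(i,j)$.

Define two fixed relations on sites:
$$(i,j)\prec_x(i',j')\iff i<i',\ j\le j';\qquad (i,j)\prec_y(i',j')\iff j<j',\ i\ge i'.$$
Both are transitive, and any two distinct sites are related in exactly one way.

Two rooms with jointly admissible labels respect these relations. Indeed, if $(i,j)\prec_x(i',j')$, then $X(i'-1,j')-X(i,j)$ equals $(i'-1-i)L+(j'-j)$ plus a difference of two indicators. If $(i'-1,j')=(i,j)$, it is zero, because both labels come from one matching. Otherwise the first part is at least 1, so it is nonnegative. The same argument applies to $Y(i',j'-1)-Y(i,j)$, whose first part is $(j'-1-j)L+(i-i')$.

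**The rooms overfill the box.** Let $\chi$ indicate that $i$ is matched to $j$. Room $(i,j)$ has width $L+a_{ij}-\chi$ and height $L+b_{ij}+\chi$, where
$$a_{1j}=j+1,\quad a_{mj}=-j,\quad b_{i1}=-i,\quad b_{i,m+1}=i-1,$$
and all other $a_{ij}$ and $b_{ij}$ are zero. Whatever its label, the room has area at least
$$L^2+L(a_{ij}+b_{ij})-(m+2)^2.$$
Since $\sum_{i,j}(a_{ij}+b_{ij})=(m+1)-m=1$, these lower bounds sum to at least $m(m+1)L^2+L/2$. This is at least $1+1/(4m^7)$ times the area of the reference box.

**The layouts.** Divide $[0,W]\times[0,H]$ into $M=r^{12}$ equal columns, and stretch the reference box onto each column. Every stretched room has sides at least $r^{10}$.

Give each block the capacity $\gamma_b=\min(\xi-1)(\zeta-1)$, where the minimum is over the possible shapes $\xi\times\zeta$ of its stretched room. Then
$$\sum_b(\gamma_b-1)\ \ge\ (1-2r^{-10})\Big(1+\frac1{4m^7}\Big)WH\ \ge\ (1+r^{-8})WH\ \ge\ A.$$
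By Lemma 3, we can assign the objects to blocks and fix a shelf packing of each block for each of its labels. In $z(\alpha,\beta)$, block $b$ occupies the room given by $\beta(b)$ in column $\alpha(b)$. The centers have the form (T1).

**The marks.** Objects in different columns receive the true $x$-mark. Objects in different blocks of one column receive the mark given by $\prec_x$ or $\prec_y$. Marks between different blocks thus depend only on $\alpha$. Within a block, use the true $x$-mark on a common shelf and the true $y$-mark otherwise. These marks depend only on $\beta$. So (T1) holds for every embedding, and (T2) was verified above.

The marks are defined on nested levels: columns, rooms, shelves and objects. They are transitive on each level, and two objects in one part relate identically to any object outside it. Hence every layout is transitive.

Finally, $|V|\le r^{15}$, and (3) holds with $\kappa=r^5$. Proposition 1 gives size at least $2^{r/(45\log r)}\ge2^{k^{1/25}}$. ∎

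### 4.3 The Gray Code with Sequence Pairs (Proof of Theorem 3)

The two bits of SB-L can be separated along the diagonals of the plane. This leads to a pigeonhole problem of the kind studied in [16].

If $k<(\log N)^{30}$, the size is at least $n\ge N>2^{k^{1/30}}$. If $k\ge N$, the objects fit in one row with transitive marks, and no certificate exists. So assume $(\log N)^{30}\le k<N$.

Let $r=\lfloor k^{1/6}\rfloor$, $M=\lfloor k/2\rfloor$ and $U=[\![N]\!]$. Use the label set $[\![2r]\!]$, and call injective labelings admissible. Assign object $i$ to block $(i,1)$. Let $a_i$ be the column of this block and $\lambda_i$ its label. Place the lower left corner of the footprint at
$$(a_i+\lambda_i,\ a_i-\lambda_i+2r).$$
All footprints lie in $[0,k]^2$. Give the pair $i<j$ the code $([\lambda_i>\lambda_j],\,[a_i>a_j])$. Then (T1) holds.

Order the objects once by $a_i$ and once by $\lambda_i$, breaking ties by index. By the table in Section 2.1, the mark is $i\to_x j$ exactly when $i$ comes first in both orders. It is $i\to_y j$ exactly when $i$ comes first in the first order only. Both relations are transitive.

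In either case, the corner of $j$ exceeds that of $i$ by at least 1 in the marked direction, unless $(a_i,\lambda_i)=(a_j,\lambda_j)$. This exception is unsound, so (T2) holds.

Since $|V|\le N^2$ and $\log N\le k^{1/30}$, condition (3) holds with $\kappa=k^{0.41}$. Proposition 1 gives size at least $2^{r/(6\log N)}\ge2^{k^{1/30}}$. ∎

## 5 Conclusions

When objects are small relative to both dimensions of the strip, no encoding of the four-term disjunction lets branch-and-cut derive the area bound by a small certificate. Idealness on pairs, or on polynomially large groups, does not change this. A modeler can write the area bound down in one line, so global inequalities of this kind should be supplied to the solver.

Our bounds are asymptotic, and we have not optimized their exponents. They do not predict running times on 25 objects. Two questions remain open. First, does a polynomial gap persist for SU and SB-M once sequence-pair inequalities are added? Theorem 2 gives only the factor $1+k^{-1/3}$ relative to $A/W$. Second, do the bounds hold when cuts may use the disaggregated coordinates of an extended convex-hull formulation?

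## Appendix A: Proof of Lemma 1

Let $d=\lceil\log(|\mathcal A|+1)\rceil$ and $\omega=\log(3d+1)$. We prove the following by induction on $\tau$.

*If a tree as in (BC) with $\tau$ leaves refutes a finite system $\Sigma$ of weak or strict inequalities, then there is a derivation from the violation sets of $\Sigma$ with at most $D(\tau)=(2n+2)\tau^\omega$ lines.*

**One leaf.** By Helly's theorem, some subsystem of at most $n+1$ inequalities is infeasible. By Motzkin's transposition theorem, a nonnegative combination of them is an inequality with no solutions. List their violation sets, followed by those of the partial sums. A point that violates a sum of two inequalities violates one of them, so this is a derivation.

**Several leaves.** Let the halfspaces at the root be $G_1$ and $G_2$, with subtrees of $\tau_1\le\tau_2$ leaves. By induction there are derivations $\mathcal D_1$ and $\mathcal D_2$ for $\Sigma\cup\{G_1\}$ and $\Sigma\cup\{G_2\}$. We first derive from $\Sigma$ the triangle
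$$T=\{(\alpha,\beta):z(\alpha,\beta)\in G_1\}=\{f(\alpha)>g(\beta)\}.$$

Replace each value of $f$ or $g$ by the number of distinct values of $f$ not exceeding it. This preserves $T$ and makes all values $d$-bit integers. Let $f_{\le j}$ denote the leading $j$ bits of $f$, and $f_j$ its $j$th bit. The triangles $T_j=\{f_{\le j}>g_{\le j}\}$ satisfy
$$\emptyset=T_0\subseteq T_1\subseteq\dots\subseteq T_d=T.$$

For any triangle $F=\{f'>g'\}$, the set
$$F^{(j)}=T_{j-1}\cup(T_j\cap F)$$
is also a triangle. Indeed, it consists of the pairs for which $(f_{\le j-1},f_j,f')$ is lexicographically larger than $(g_{\le j-1},g_j+1,g')$. The map $F\mapsto F^{(j)}$ preserves unions and inclusions.

Suppose that $T_{j-1}$ has been derived. Replace each line $F$ of $\mathcal D_1$ by $F^{(j)}$.

- Inferences remain valid, and an empty line becomes $T_{j-1}$.
- A hypothesis $F$ from $\Sigma$ becomes a subset of $T_{j-1}\cup F$, so it costs two lines.
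- The violation set of $G_1$ is disjoint from $T_j$, so it becomes $T_{j-1}$.
- The last line becomes $T_j$.

We therefore reach $T$ in at most $1+2dD(\tau_1)$ lines. Since $G_1\cup G_2\supseteq Z$, the violation set of $G_2$ is contained in $T$, and we may append $\mathcal D_2$. The total length is at most
$$3d\,D(\tau_1)+D(\tau_2)\le D(\tau_1+\tau_2),$$
because $(x+1)^\omega-x^\omega\ge2^\omega-1=3d$ for $x=\tau_2/\tau_1\ge1$. This completes the induction.

Finally, $|\mathcal A|<2^{|V|^2}$ gives $\omega\le\log(4|V|^2)\le3\log|V|$. Since $2n+2\le n^3$, we obtain $D(\tau)\le(n\tau)^{3\log|V|}$. ∎

## Appendix B: Proof of Lemma 2

### B.1 Spread Labelings

A random set $F$ is *$\kappa$-spread* if $\Pr[R\subseteq F]\le\kappa^{-|R|}$ for every set $R$. We use the following theorem of Frankston, Kahn, Narayanan, and Park [11], which sharpens [3].

**Spread Lemma.** *There is an absolute constant $K\ge1$ with the following property. Let $F$ be a $\kappa$-spread random subset of a finite set, with $|F|\le\ell$ and $\ell\ge2$. Keep each element of the ground set independently with probability $p$, where $K\log\ell/\kappa\le p\le1$. Then the result contains a set in the support of $F$ with probability at least $1/2$.*

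Set $C_0=5K$ and $\varepsilon=|V|^{-4r}$. We regard a partial labeling as a set of (block, label) pairs.

**Lemma 5.** *Assume (3). Let $F$ be a $\kappa$-spread random partial labeling of at most $2r$ blocks. Then a uniformly random labeling extends a member of the support of $F$ with probability at least $1-\varepsilon$.*

*Proof.* Take the union of $\lceil4r\log|V|\rceil$ independent samples with $p=K\log(2r)/\kappa$. It contains a member of the support with probability at least $1-\varepsilon$. By (3), its density is at most $1/q$.

Now use a coupling in the manner of [20]. One block at a time, replace the block's random set of labels by a single uniform label. Condition on all other blocks. Either success is already assured, or it occurs exactly when this block receives a label from some set $\Gamma$. That event has probability at most $|\Gamma|/q$ before the replacement and at least $|\Gamma|/q$ after it. So the probability of success never decreases. ∎

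### B.2 Random Shuffles

Give $\mathcal A$ and $\mathcal B$ the uniform distributions, and put $\eta=4^{-r}$. Write $\alpha|J$ for the partition of $J$ by columns. Soundness on $J$ depends on $\alpha$ only through this partition. By (L1), removing a singleton class does not affect it.

The *rank* $\operatorname{rk}\pi$ of a partition is its number of elements minus its number of classes. A partition of $v$ elements without singletons has rank at least $v/2$.

Let $|J|=v\le2r$, and expose the columns of its blocks in order. To obtain a given partition, each block that is not first in its class must land in one specified column. This has conditional probability at most $1/(M-2r)\le2/M$. Hence
$$\Pr[\alpha|J=\pi]\le(2/M)^{\operatorname{rk}\pi}. \tag{5}$$

There are at most $2^v$ choices for the set of non-first blocks, and each of these blocks joins one of at most $2r$ classes. So $\alpha|J$ has no singleton with probability at most $2^v(4r/M)^{v/2}$. By (3),
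$$\kappa^v\cdot2^v(4r/M)^{v/2}\le4^{-v}. \tag{6}$$

### B.3 Guards

We process the lines of a derivation in order, deleting some shuffles and labelings along the way. A set $J$ *guards* $\alpha$ in a triangle $T$ if $(\alpha,\beta)$ is unsound on $J$ for every surviving $\beta$ with $(\alpha,\beta)\in T$. A guard remains a guard after further deletions.

**Claim.** *At each line, we can delete shuffles of probability at most $r\eta$ and labelings of probability at most $r\eta q^{-r}$, so that every surviving shuffle has a guard of size at most $r$ in that line.*

The claim implies Lemma 2. Suppose there are fewer than $2^r$ lines. Since $2^rr\eta\le1$, some shuffle $\alpha$ survives, and the deleted labelings have probability less than $q^{-r}$. Let $J$ be a guard of $\alpha$ in the last line, with $|J|\le r$. That line is $\mathcal A\times\mathcal B$, so every surviving labeling is unsound on $J$. But the labelings that are sound on $J$ have probability at least $q^{-r}$, a contradiction.

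*Proof of the claim for a local triangle.* Let $J_0$ be its set of at most $\kappa$ blocks. The union of the nonsingleton classes of $\alpha|J_0$ guards $\alpha$ if it has at most $r$ blocks.

Otherwise, repeatedly remove a class of size two, or one block from a larger class. We reach a subset of size $r+1$ or $r+2$ on which $\alpha$ has no singleton. By (6), the shuffles for which such a subset exists have probability at most $4^{-r-1}+4^{-r-2}\le\eta$. Delete them.

*Proof of the claim for an inferred line $T=\{f>g\}$.* The union of the guards from the premises is a guard of size at most $2r$. We shrink the guards in rounds $v=2r,2r-1,\dots,r+1$. At the start of round $v$, let $\mathcal B_0$ be the set of surviving labelings. Fix a guard $J_\alpha$ of size at most $v$ for each surviving $\alpha$.

**Step 1: delete labelings.** Consider each set $C\subseteq V$ with $|C|<v$ and each partition $\pi$ of $C$ induced by a shuffle. Order the labelings in $\mathcal B_0$ that are sound for $(C,\pi)$ by increasing $g$. Delete the first $\lfloor\varepsilon|\mathcal B|\rfloor$ of them, or all of them if there are fewer.

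There are at most $\sum_{j<2r}\binom{|V|}{j}j!\le|V|^{2r}$ pairs $(C,\pi)$. The deleted labelings therefore have probability at most $|V|^{-2r}\le\eta q^{-r}$.

**Step 2: delete shuffles.** Delete the set $X$ of surviving shuffles that still have no guard of size less than $v$. It remains to show that $\Pr[X]\le\eta$, and we may assume $X\ne\emptyset$. For $\alpha\in X$, we have $|J_\alpha|=v$, and $\alpha|J_\alpha$ has no singleton. Define
$$X(C,\pi)=\{\alpha\in X: C\subseteq J_\alpha,\ \alpha|C=\pi\},$$
$$\Phi(C,\pi)=\Pr[X(C,\pi)]\,(2\kappa)^{|C|}(2r)^{\operatorname{rk}\pi}.$$
Choose $(C,\pi)$ to maximize $\Phi$, and write $X'=X(C,\pi)$. Comparison with $C=\emptyset$ gives $\Pr[X]\le\Phi(C,\pi)$.

If $|C|=v$, then $\pi$ has no singleton. By (5) and (6),
$$\Pr[X]\le(2\kappa)^v(4r/M)^{v/2}\le\eta,$$
as required.

We finish by ruling out $|C|<v$. Let $R$ be a set of blocks disjoint from $C$, with $|C\cup R|\le v$. Sum over the partitions $\pi'$ of $C\cup R$ that restrict to $\pi$. Maximality gives
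$$\Pr[R\subseteq J_\alpha\mid\alpha\in X']\ \le\ (2\kappa)^{-|R|}\sum_{\pi'}(2r)^{\operatorname{rk}\pi-\operatorname{rk}\pi'}\ \le\ \kappa^{-|R|}. \tag{7}$$
For the last inequality, add the blocks of $R$ in turn. Each either opens a class, with weight 1, or joins one of at most $2r$ classes, with weight $1/(2r)$ each. For larger $R$, the probability in (7) is zero.

Fix a labeling $\lambda$ of $C$ that is sound for $\pi$. For each $\alpha\in X'$, use (L2) to extend $\lambda$ to a labeling that is sound on $J_\alpha$. Let $F_\alpha$ be its restriction to $J_\alpha\setminus C$. By (7), $F_\alpha$ is $\kappa$-spread when $\alpha$ is uniform in $X'$.

These partial labelings avoid $C$. So Lemma 5 shows that, conditional on agreeing with $\lambda$ on $C$, a uniform labeling is unsound on $J_\alpha$ for all $\alpha\in X'$ with probability at most $\varepsilon$.

Let $\alpha^*$ minimize $f$ on $X'$, and put
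$$B=\{\beta\in\mathcal B_0:\ \beta\text{ is sound for }(C,\pi)\text{ and }g(\beta)<f(\alpha^*)\}.$$
If $\beta\in B$ and $\alpha\in X'$, then $(\alpha,\beta)\in T$, so this pair is unsound on $J_\alpha$. Averaging over $\lambda$ gives $\Pr[B]\le\varepsilon$.

The set $B$ is an initial segment of the order used for $(C,\pi)$ in Step 1, so all of it was deleted. Thus $C$ guards $\alpha^*$, contradicting $\alpha^*\in X$. Summing the deletions over the $r$ rounds proves the claim, and with it Lemma 2. ∎
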